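\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\ensuremath{{\mathbb{R}}}}
\newcommand{\G}{\ensuremath{\mathcal G}}
\newcommand{\X}{\ensuremath{\mathcal X}}
\newcommand{\Ball}{\ensuremath{\mathbb B}}
\newcommand{\one}{\ensuremath{{\mathbf{1}}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill\hspace*{1pt}\hfill$\blacksquare$\par\vspace{0.12in}}

\begin{document}
\title{Least coupling strength for impulsive synchronization over switching directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical linear agents coupled through periodic impulses are
considered. The feedback gain is constant, common to all agents, and
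normalized ($BK$ is a projection). The directed graph may change at
every impulse, subject only to $\re(\lambda_{2})\geq 1$. It is shown
that, for any given agent and gain, the least coupling strength that
guarantees synchronization of $q$ agents is either infinite, or zero,
or $q+O(\sqrt{q\ln q})$, and an exact criterion is given for each case.
If the agents are exponentially unstable then no such gain, even one
tuned to $q$, works below $q-c\sqrt{q}$. The single-input deadbeat gain
is then asymptotically optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take $q$ identical LC oscillators of unit frequency, with states
$x_{i}\in\Real^{2}$ and voltages $v_{i}=[1\ \ 0]x_{i}$. Once every $T$
seconds each oscillator measures the voltages of some others and
receives a current impulse pulling its own voltage toward theirs:
\begin{eqnarray}\label{eqn:LC}
{\dot x}_{i}=\left[\begin{array}{rr}0&-1\\1&0\end{array}\right]x_{i}
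+\left[\begin{array}{c}1\\0\end{array}\right]
\mu\sum_{k=1}^{\infty}\delta(t-kT)\sum_{j=1}^{q}\gamma_{ij}[k](v_{j}-v_{i})\,.
\end{eqnarray}
Here $0<T<\pi$. The weights $\gamma_{ij}[k]\geq 0$ need not be symmetric,
but each graph is well connected in the usual sense: the second
eigenvalue of its Laplacian satisfies $\re(\lambda_{2})\geq 1$. How large
must the coupling strength $\mu$ be to ensure synchronization? If the
graph is fixed, a strength independent of $q$ is enough. If the graph
switches, the answer depends sharply on the period. For
$T=\frac{\pi}{2}$ every $\mu>0$ works, whatever the size of the network.
For every other $T$, however close to $\frac{\pi}{2}$, the required
strength is asymptotically equal to $q$. This paper explains the
phenomenon for general linear agents.

Our starting point is the work of Tuna \cite{tuna23}, who studies
impulsively coupled single-input agents of order $n$ under a normalized
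deadbeat gain. (The network~\eqref{eqn:LC} with two oscillators and
$T=\frac{\pi}{2}$ is his motivating example.) He proves that a fixed
network synchronizes once $\mu\re(\lambda_{2})$ exceeds a constant
determined by the agent and the period. He also shows that for
$\mu=\infty$ synchronization takes $n$ periods even if the graph
switches, and suggests that the analysis should extend to other gains
for which $BK$ is a projection. This leaves open whether one can have
finite strength and switching together, and at what cost.

Much is known about synchronization under switching. Weak connectivity
assumptions suffice for scalar averaging \cite{moreau05} and, with
dynamic coupling, for linear agents without exponentially unstable modes
\cite{scardovi09}. For general linear agents on directed graphs, Wen and
Ugrinovskii \cite{wen14} give a sufficient condition involving a dwell
time. Exponentially unstable leader-follower networks with jointly
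connected graphs are treated in \cite{chen26}. Closest to our question,
Ong and Canyakmaz \cite{ong22} consider continuous coupling over a finite
family of graphs. They obtain a gain threshold in terms of $\lambda_{2}$
for undirected graphs, and show for strongly connected directed graphs
that a large enough gain works, through an estimate that involves the
Laplacian eigenvectors. It is also known that directed trees may combine
an ideal spectrum with long transients \cite{nishikawa06}; see
\cite{dieci26} for recent work on the underlying Jordan structure.

These results do not determine the strength that switching directed
graphs require. We do so here, to leading order in $q$, for every
constant common gain such that $BK$ is a projection
(Theorem~\ref{thm:main}). The threshold is infinite, zero, or
$q+O(\sqrt{q\ln q})$, and the last two cases are told apart by the
$1$-norm joint spectral radius \cite{jia95,protasov08} of a pair of
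$n\times n$ matrices. The central step is a lower bound
(Theorem~\ref{thm:trees}), where we build a sequence of directed trees
that defeats any strength up to $q-c\sqrt{q}$. For exponentially unstable
agents the constant $c$ depends neither on the gain nor on the number of
inputs. For a single input our criterion becomes a bound on the
$\ell^{1}$ norm of an impulse response, as in the small gain condition of
Dahleh and Ohta \cite{dahleh88}. Their destabilizing perturbations may
have memory, whereas ours must be memoryless and generated by well
connected graphs.

\section{Problem statement}

We study $q\geq 2$ units
\begin{eqnarray}\label{eqn:network}
{\dot x}_{i}=Ax_{i}+\mu\sum_{k=1}^{\infty}\delta(t-kT)BK
\sum_{j=1}^{q}\gamma_{ij}[k](x_{j}-x_{i})\,,\qquad i=1,\,2,\,\ldots,\,q
\end{eqnarray}
where $A\in\Real^{n\times n}$, $B\in\Real^{n\times m}$,
$K\in\Real^{m\times n}$, and $\mu,\,T>0$. The Laplacian $\Gamma$ of a set
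of weights $\gamma_{ij}\geq 0$ (with $\gamma_{ii}=0$) has off-diagonal
entries $-\gamma_{ij}$ and satisfies $\Gamma\one=0$, where $\one$ is the
vector of all ones. We list its eigenvalues, with multiplicity, so that
$0=\lambda_{1}\leq\re(\lambda_{2})\leq\cdots\leq\re(\lambda_{q})$. The
Laplacian at the $k$th impulse is denoted by $\Gamma_{k}$. As in
\cite{tuna23}, that impulse multiplies the overall state
$x=[x_{1}^{\top}\ \cdots\ x_{q}^{\top}]^{\top}$ by
$e^{-\mu[\Gamma_{k}\otimes BK]}$.
\vspace{0.12in}

\noindent{\bf Standing assumptions.} The gain is {\em normalized}, i.e.,
$(BK)^{2}=BK$, and every $\Gamma_{k}$ belongs to
\begin{eqnarray*}
\G_{q}=\{\Gamma\in\Real^{q\times q}:\Gamma\ \mbox{is a Laplacian with}\ \re(\lambda_{2})\geq 1\}\,.
\end{eqnarray*}
Some such scaling is needed because only the product
$\mu[\Gamma_{k}\otimes BK]$ matters. For $m=1$, any gain with $KB>0$ can be
normalized by absorbing $KB$ into $\mu$.
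\vspace{0.12in}

Introduce the matrices
\begin{eqnarray*}
F=e^{AT}\,,\quad F_{0}=(I-BK)F\,,\quad F_{1}=BKF\,,\quad W_{k}=e^{-\mu\Gamma_{k}}
\end{eqnarray*}
and note that $W_{k}$ is row stochastic. The {\em deadbeat} gain of
\cite{tuna23}, defined for $m=1$ and controllable $(F,\,B)$, is the one
that makes $F_{0}$ nilpotent. It satisfies $KB=1$ by
\cite[Lem.~1]{tuna23}. Since $BK$ is a projection, the exponential series
gives
$e^{-\mu[\Gamma_{k}\otimes BK]}=[I\otimes(I-BK)]+[W_{k}\otimes BK]$; cf.\
\cite[Lem.~4]{tuna23}. Hence the samples $x[k]=x(kT^{+})$, with
$x[0]=x(0)$, obey
\begin{eqnarray}\label{eqn:DT}
x[k]=\Big([I\otimes F_{0}]+[W_{k}\otimes F_{1}]\Big)x[k-1]\,.
\end{eqnarray}

\begin{definition}
The network~\eqref{eqn:network} is {\em synchronous} if all its solutions
satisfy $x_{i}(t)-x_{j}(t)\to 0$ (equivalently, $x_{i}[k]-x_{j}[k]\to 0$)
for all $(i,\,j)$. The {\em threshold} $\mu_{q}\in[0,\,\infty]$ is the
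infimum of those $\mu>0$ for which the network is synchronous under every
sequence $\Gamma_{1},\,\Gamma_{2},\,\ldots$ in $\G_{q}$.
\end{definition}

The set $\G_{q}$ is closed under multiplication by numbers larger than
one, so every $\mu>\mu_{q}$ works. Our problem is to determine $\mu_{q}$.

\section{Preliminaries}

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_{1}$ for the vector
1-norm, and $e_{i}$ for the $i$th column of the identity matrix. A matrix
is {\em Schur} if its eigenvalues lie in the open unit disc. For a word
$w=w_{1}\cdots w_{k}\in\{0,\,1\}^{k}$ let $F_{w}=F_{w_{k}}\cdots F_{w_{1}}$
and let $\nu(w)$ be the number of ones in $w$. Iterating \eqref{eqn:DT}
yields
\begin{eqnarray}\label{eqn:words}
x[k]=\sum_{w\in\{0,1\}^{k}}\left[W_{k}^{w_{k}}\cdots W_{1}^{w_{1}}\otimes F_{w}\right]x[0]\,.
\end{eqnarray}
This motivates the definitions
\begin{eqnarray*}
S_{k}(\beta)=\sum_{w\in\{0,1\}^{k}}\beta^{\nu(w)}\|F_{w}\|\,,\qquad
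\varrho=\lim_{k\to\infty}S_{k}(1)^{1/k}\,.
\end{eqnarray*}
The limit exists by submultiplicativity and does not depend on the matrix
norm. Up to the customary factor $\frac{1}{2}$, it is the $1$-norm joint
spectral radius of $(F_{0},\,F_{1})$. Since $\sum_{w}F_{w}=F^{k}$, the
number $\varrho$ is at least the spectral radius of $F$. In particular,
$\varrho>0$.

Our first lemma serves the lower bound. The norm in it is Protasov's
extremal norm \cite{protasov08}, whose short existence proof we include.
It will make our constants independent of the gain.

\begin{lemma}\label{lem:norm}
There exist subspaces ${\mathcal U}\subsetneq{\mathcal V}\subset\Real^{n}$,
invariant under $F_{0}$ and $F_{1}$, and a norm $|\cdot|$ on
$\X={\mathcal V}/{\mathcal U}$ such that the maps $E_{0},\,E_{1}$ induced
on $\X$ by $F_{0}/\varrho,\,F_{1}/\varrho$ satisfy
\begin{eqnarray}\label{eqn:extremal}
|E_{0}\xi|+|E_{1}\xi|=|\xi|\quad\mbox{for all}\ \xi\in\X\,.
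\end{eqnarray}
Moreover, with $|\cdot|$ also denoting the induced norm and with sums
taken over $w\in\{0,\,1\}^{k}$, the following hold for all $k$.
\begin{enumerate}
\item[(a)] $\sum_{w}|E_{w}|\leq n$.
\item[(b)] For each $\xi\in\X$ there are signs $s_{w}=\pm1$ such that
$|\sum_{w}s_{w}E_{w}\xi|\geq|\xi|/n$.
\item[(c)] If $F_{0}$ is Schur and $\varrho\geq\theta>1$ then
$|E_{0}^{k}|\leq c_{0}\theta^{-k/2}$, where $c_{0}$ depends only on $n$
and $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F_{0}$ and $F_{1}$ have a nontrivial common invariant subspace then
they are block triangular in some orthonormal basis. Let $S_{k}'$ and
$S_{k}''$ be the analogues of $S_{k}(1)$ for the two diagonal blocks. Then
\begin{eqnarray*}
\max\{S_{k}',\,S_{k}''\}\leq S_{k}(1)\leq S_{k}'+S_{k}''+S_{1}(1)\sum_{j=0}^{k-1}S_{j}'S_{k-1-j}''
\end{eqnarray*}
so one of the blocks has the same $\varrho$. Repeating this step we reach
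a quotient $\X\neq\{0\}$ on which the pair has the same $\varrho$ and no
nontrivial common invariant subspace.

Fix a basis of $\X$. The seminorms whose values on this basis add up to
one form a convex set, compact for locally uniform convergence. The map
sending $p$ to $p+p\circ F_{0}+p\circ F_{1}$, rescaled to lie in this set,
is continuous. By Schauder's theorem it has a fixed point $p$, and then
$p\circ F_{0}+p\circ F_{1}=\lambda p$ for some $\lambda\geq 0$. The kernel
of $p$ is a proper common invariant subspace, so $p$ is a norm. From
$\sum_{w}p(F_{w}\xi)=\lambda^{k}p(\xi)$ we get $\lambda=\varrho$. This
proves \eqref{eqn:extremal}, and also $\sum_{w}|E_{w}\xi|=|\xi|$.

By Auerbach's lemma $\X$ has a basis of unit vectors $b_{i}$ whose dual
functionals $b_{i}^{*}$ have unit norm. Part (a) follows from
$|E_{w}|\leq\sum_{i}|E_{w}b_{i}|$. For (b), note that
$|\xi|\leq\sum_{i}\sum_{w}|b_{i}^{*}(E_{w}\xi)|$. Choose the $i$ with the
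largest inner sum and let $s_{w}$ be the sign of $b_{i}^{*}(E_{w}\xi)$.
For (c), the matrix of $E_{0}$ in this basis has entries in $[-1,\,1]$ and
spectral radius at most $1/\theta$. For each order up to $n$ such matrices
form a compact set, so their resolvents are uniformly bounded on the
circle of radius $\theta^{-1/2}$. Cauchy's formula now bounds the entries
of $E_{0}^{k}$, and $|E_{0}^{k}|$ is at most the sum of their moduli.
\end{proof}

The remaining lemmas serve the upper bounds. They concern the ergodicity
coefficient
\begin{eqnarray*}
\tau(W)=\frac{1}{2}\max_{i,j}\|(e_{i}-e_{j})^{\top}W\|_{1}
\end{eqnarray*}
of a stochastic matrix $W$. Recall that
$\|\eta W\|_{1}\leq\tau(W)\|\eta\|_{1}$ for every row vector $\eta$ with
$\eta\one=0$ \cite{seneta06}. We need $\tau(e^{-\Gamma t})$ to be small
once $t$ slightly exceeds $q$. Bounds of this kind are known for
reversible Markov chains \cite{jerison13} and for absorption times
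\cite{he19}. The bounds for general chains in \cite{jerison13,mehta20}
involve an extra logarithm of the relaxation time or the smallest
stationary probability, and are not uniform over $\G_{q}$. We therefore
prove the version we need, starting from a resolvent inequality.

\begin{lemma}\label{lem:resolvent}
Let $\Gamma$ be a Laplacian with $\gamma_{ij}>0$ for all $i\neq j$, let
$\ell$ be a positive vector with $\ell^{\top}\Gamma=0$, and let
$R(s)=(sI+\Gamma)^{-1}$. If $\re(s)=r>0$ then
\begin{eqnarray*}
2r\sum_{i,j}\frac{\ell_{i}}{\ell_{j}}|R_{ij}(s)|^{2}\leq\re\tr R(s)+r\tr\left(R(r)^{2}\right)\,.
\end{eqnarray*}
\end{lemma}

\begin{proof}
Fix $j$. Let $H$ be the first time the Markov chain with generator
$-\Gamma$ is at $j$, and let $\phi_{i}(s)$ be the expectation of $e^{-sH}$
when the chain starts from $i$. Since
$R(s)=\int_{0}^{\infty}e^{-st}e^{-\Gamma t}dt$, the strong Markov property
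gives $R_{ij}(s)=\phi_{i}(s)R_{jj}(s)$. The $(j,\,j)$ entry of
$(sI+\Gamma)R(s)=I$ then reads $R_{jj}(s)=1/\psi(s)$, where
\begin{eqnarray*}
\psi(s)=s+\sum_{i}\gamma_{ji}(1-\phi_{i}(s))\,.
\end{eqnarray*}
On the positive axis $\psi$ is positive, increasing, and concave. Also,
$\re\psi(s)\geq\psi(r)$. Consequently
$\psi(2r)\leq\psi(r)+r\psi'(r)\leq\re\psi(s)+r\psi'(r)$. By the
Cauchy-Schwarz inequality,
$|\phi_{i}(s)|^{2}\leq\phi_{i}(2r)=\psi(2r)R_{ij}(2r)$. Using
$2r\ell^{\top}R(2r)=\ell^{\top}$ we obtain
\begin{eqnarray*}
2r\sum_{i}\frac{\ell_{i}}{\ell_{j}}|R_{ij}(s)|^{2}
\leq\frac{\psi(2r)}{|\psi(s)|^{2}}
\leq\re\frac{1}{\psi(s)}+r\frac{\psi'(r)}{\psi(r)^{2}}
=\re R_{jj}(s)+r\left[R(r)^{2}\right]_{jj}
\end{eqnarray*}
where the last step uses $R'=-R^{2}$. It remains to sum over $j$.
\end{proof}

The next proof combines Lemma~\ref{lem:resolvent} with two classical
devices: Carleman's determinant bound for an inverse
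\cite[Sec.~XI.6]{dunford63} and the Plancherel argument that turns
resolvent bounds into decay estimates (see, e.g., \cite{helffer10}).

\begin{lemma}\label{lem:mix}
Let $\Gamma\in\G_{q}$, $\varepsilon\in(0,\,1)$, and
$L=\ln(7q^{2}/\varepsilon)$. If $\mu\geq q+5\sqrt{qL}+3L$ then
$\tau(e^{-\mu\Gamma})\leq\varepsilon$.
\end{lemma}

\begin{proof}
Consider the Laplacian
$\widehat\Gamma=\Gamma+\mu^{-1}(I-\one\one^{\top}/q)$, whose weights are
all positive. On row vectors with zero sum it acts as $\Gamma+\mu^{-1}I$.
Its eigenvalues are therefore $\hat\lambda_{1}=0$ and
$\hat\lambda_{j}=\lambda_{j}+\mu^{-1}$ for $j\geq 2$. Its positive left
null vector $\ell$, scaled so that $\ell^{\top}\one=1$, satisfies
$\ell^{\top}(\Gamma+\mu^{-1}I)=\one^{\top}/(q\mu)$. That is,
\begin{eqnarray}\label{eqn:ell}
q\mu\,\ell_{j}=\int_{0}^{\infty}e^{-t/\mu}\sum_{i}\left[e^{-\Gamma t}\right]_{ij}dt\,.
\end{eqnarray}
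Let $\Lambda={\rm diag}(\ell)$ and
$Q=\Lambda^{1/2}\widehat\Gamma\Lambda^{-1/2}$. Fix
$r\in(0,\,\frac{1}{2}]$.

For $s$ with $\re(s)=r$ define $C(s)=I-2r(sI+Q)^{-1}$. This matrix is
nonsingular because no $\hat\lambda_{j}$ has real part $r$. Let
$\sigma_{1}\geq\cdots\geq\sigma_{q}$ be its singular values. Since
$\ln\sigma\leq(\sigma^{2}-1)/2$, we have
\begin{eqnarray*}
\ln\|C^{-1}\|=\sum_{j<q}\ln\sigma_{j}-\ln|\det C|
\leq\frac{1}{2}\Big(1-q+\sum_{i,j}|C_{ij}|^{2}\Big)-\ln|\det C|\,.
\end{eqnarray*}
With $R$ the resolvent of $\widehat\Gamma$, Lemma~\ref{lem:resolvent}
gives
\begin{eqnarray*}
\sum_{i,j}|C_{ij}|^{2}&=&q-4r\re\tr R(s)+4r^{2}\sum_{i,j}\frac{\ell_{i}}{\ell_{j}}|R_{ij}(s)|^{2}\\
&\leq&q-2r\re\tr R(s)+2r^{2}\tr\left(R(r)^{2}\right)\,.
\end{eqnarray*}
Therefore
\begin{eqnarray*}
\ln\|C^{-1}\|\leq\frac{1}{2}+\sum_{j=1}^{q}\left(
-\re\frac{r}{s+\hat\lambda_{j}}+\frac{r^{2}}{|r+\hat\lambda_{j}|^{2}}
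-\ln\left|1-\frac{2r}{s+\hat\lambda_{j}}\right|\right)\,.
\end{eqnarray*}
The term $j=1$ is at most one. For $j\geq 2$ put
$a=\re(r/(s+\hat\lambda_{j}))$, so that $0<a\leq r/(1+r)$. The $j$th term
is at most $-a-\ln(1-2a)+r^{2}/(1+r)^{2}$, which increases with $a$. It is
thus bounded by
\begin{eqnarray*}
\ln\frac{1+r}{1-r}-\frac{r}{(1+r)^{2}}\leq(2r+r^{3})-r(1-r)^{2}=r+2r^{2}\,.
\end{eqnarray*}
We conclude that $\|C(s)^{-1}\|\leq M:=e^{3/2+q(r+2r^{2})}$ on the line
$\re(s)=r$.

Now let $\eta=(e_{i}-e_{i'})^{\top}$ attain the maximum defining
$\tau=\tau(e^{-\mu\Gamma})$, and set
\begin{eqnarray*}
u(t)=\eta e^{-\widehat\Gamma t}\Lambda^{-1/2}=e^{-t/\mu}\eta e^{-\Gamma t}\Lambda^{-1/2}\,.
\end{eqnarray*}
Then ${\dot u}=-uQ$ and $u(t)=O(e^{-t})$. Hence the Laplace transform
satisfies ${\hat u}(z)(zI+Q)=u(0)$ for $\re(z)>-1$, which implies
${\hat u}(s-2r)={\hat u}(s)C(s)^{-1}$. By Plancherel's theorem,
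\begin{eqnarray*}
\int_{0}^{\infty}e^{2rt}\|u(t)\|^{2}dt\leq M^{2}\int_{0}^{\infty}e^{-2rt}\|u(t)\|^{2}dt\leq M^{2}q^{2}\mu\,.
\end{eqnarray*}
The last inequality follows from \eqref{eqn:ell}, because the square of
the $j$th entry of $\eta e^{-\Gamma t}$ is at most the $j$th column sum of
$e^{-\Gamma t}$. On the other hand, for $t\leq\mu$ the Cauchy-Schwarz
inequality yields
$\|u(t)\|\geq e^{-t/\mu}\|\eta e^{-\Gamma t}\|_{1}\geq 2\tau/e$. Using
$y/(e^{y}-1)\leq(1+y)e^{-y}$ and writing $d=\mu-q$, we arrive at
\begin{eqnarray*}
\tau\leq\frac{e}{2}\,qM\sqrt{\frac{2r\mu}{e^{2r\mu}-1}}
\leq 7q\sqrt{1+2r\mu}\;e^{-rd+2qr^{2}}
\leq 7q^{2}e^{-2rd/3+2qr^{2}}\,.
\end{eqnarray*}
Here we used $1+2r\mu\leq 1+q+2rd\leq q^{2}e^{2rd/3}$. Finally take
$r=\min\{\frac{1}{2},\,\sqrt{L/(2q)}\}$. Then
$\frac{3}{2}(L/r+2qr)\leq 3L+3\sqrt{2qL}\leq d$, so the last exponent is
at most $-L$.
\end{proof}

\begin{lemma}\label{lem:scramble}
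For every $q$ and every $\mu>0$ we have
$\sup_{\Gamma\in\G_{q}}\tau(e^{-\mu\Gamma})<1$.
\end{lemma}

\begin{proof}
Let $\Gamma\in\G_{q}$ and $V=e^{-\mu\Gamma/q^{2}}$. Fix $(i,\,j)$ and
define
\begin{eqnarray*}
g_{k}=\sum_{l}[V^{k}]_{il}[V^{k}]_{jl}\,,\qquad
o_{k}=\sum_{l}\min\{[V^{k}]_{il},\,[V^{k}]_{jl}\}\,.
\end{eqnarray*}
Then $o_{k}^{2}/q\leq g_{k}\leq o_{k}$, and
$o_{k}=1-\frac{1}{2}\|(e_{i}-e_{j})^{\top}V^{k}\|_{1}$ is nondecreasing.
The number $g_{k}$ is a fixed linear function of $[V\otimes V]^{k}$. The
eigenvalues of $V\otimes V$ lie in the closed unit disc, so the moduli of
the coefficients of its characteristic polynomial add up to at most
$2^{q^{2}}$. The Cayley-Hamilton Theorem thus gives
\begin{eqnarray*}
g_{k}\leq 2^{q^{2}k}\max_{0\leq l<q^{2}}g_{l}\leq 2^{q^{2}k}o_{q^{2}}\,.
\end{eqnarray*}
By Lemma~\ref{lem:mix} there is a $k$, depending only on $q$ and $\mu$,
with $o_{k}\geq\frac{1}{2}$. Hence $o_{q^{2}}\geq 2^{-q^{2}k}/(4q)$. Since
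$V^{q^{2}}=e^{-\mu\Gamma}$, this proves the lemma.
\end{proof}

\section{Main result}

When $F_{0}$ is Schur we let
\begin{eqnarray*}
\kappa=\max\Big\{1,\ \|F_{1}\|\sum_{j=0}^{\infty}\|F_{0}^{j}\|\Big\}\,.
\end{eqnarray*}
The following theorem classifies all normalized gains.

\begin{theorem}\label{thm:main}
Consider the network~\eqref{eqn:network} under the standing assumptions.
For every $q\geq 2$ the following hold.
\begin{enumerate}
\item[(i)] If $F_{0}$ is not Schur then $\mu_{q}=\infty$.
\item[(ii)] If $F_{0}$ is Schur and $\varrho\leq 1$ then $\mu_{q}=0$.
\item[(iii)] If $F_{0}$ is Schur and $\varrho\geq\theta>1$ then
\begin{eqnarray*}
q-c\sqrt{q}\ \leq\ \mu_{q}\ \leq\ q+5\sqrt{q\ln(14\kappa q^{2})}+3\ln(14\kappa q^{2})
\end{eqnarray*}
where $c$ depends only on $n$ and $\theta$.
\end{enumerate}
\end{theorem}

We first establish the lower bound in (iii), for which trees are enough.

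\begin{theorem}\label{thm:trees}
For each $n$ and $\theta>1$ there exists $c$ with the following property.
Suppose $BK$ is a projection, $F_{0}$ is Schur, $\varrho\geq\theta$, and
$0<\mu\leq q-c\sqrt{q}$. Then there is a sequence $\Gamma_{k}\in\G_{q}$,
each term being the Laplacian of a directed tree with equal weights, under
which $\max_{i,j}\|x_{i}[k]-x_{j}[k]\|$ is unbounded for some solution of
\eqref{eqn:network}.
\end{theorem}

The idea is that, along a directed path with unit weights, an impulse of
strength $\mu$ moves data by $\mu$ edges and blurs it over only about
$\sqrt{\mu}$ edges. A path slightly longer than $\mu$ therefore delivers
several separate messages instead of averaging them. We use these messages
to add up the terms of \eqref{eqn:words} with the worst signs. Meanwhile a
reserve of units tracks the outcome, so that the procedure can be
repeated.
\vspace{0.12in}

\begin{proof}
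{\em Step 1: Setup.} Take $\X,\,E_{0},\,E_{1}$ from Lemma~\ref{lem:norm}.
By part (c) there is an integer $h\geq 1$, depending only on $n$ and
$\theta$, such that
\begin{eqnarray}\label{eqn:h}
|E_{0}^{h}|\leq\frac{1}{64n^{3}}\,,\qquad\theta^{h}\geq 4n\,.
\end{eqnarray}
Define
\begin{eqnarray*}
\varepsilon=\frac{1}{16n^{2}2^{h}}\,,\quad
p=\left\lceil\sqrt{q/\varepsilon}\,\right\rceil\,,\quad
N=q-2^{h+2}(2p+1)\,,\quad c=65n2^{3h/2}\,.
\end{eqnarray*}
Since $p\leq 5n\sqrt{2^{h}q}$, we have
$q-N+p\leq 13\cdot 2^{h}p\leq c\sqrt{q}$. Therefore $N\geq p+\mu$. In
particular $N>p\geq 8n$, which gives $ne^{-N}\leq 1/(64n^{3})$.

We describe a rooted tree on the $q$ units by its parent map $\pi$, the
root being its own parent. Let $\Pi$ be the matrix whose $i$th row is
$e_{\pi(i)}^{\top}$, and use the Laplacian $\Gamma=(N/\mu)(I-\Pi)$. When
the units are ordered by depth, $\Gamma$ is triangular with diagonal
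$0,\,N/\mu,\,\ldots,\,N/\mu$. Hence $\Gamma\in\G_{q}$. Moreover,
\begin{eqnarray}\label{eqn:poisson}
e^{-\mu\Gamma}=\sum_{z=0}^{\infty}e^{-N}\frac{N^{z}}{z!}\,\Pi^{z}\,.
\end{eqnarray}
Thus the $i$th row of $e^{-\mu\Gamma}$ is the distribution of the ancestor
$\pi^{Z}(i)$, where $Z$ is a Poisson variable with mean $N$. By
Chebyshev's inequality, $|Z-N|\leq p$ with probability at least
$1-N/p^{2}\geq 1-\varepsilon$.

We start all units in ${\mathcal V}$ and let $y_{i}[k]\in\X$ be the class
of $\varrho^{-k}x_{i}[k]$. Then \eqref{eqn:DT} becomes
\begin{eqnarray}\label{eqn:y}
y_{i}[k]=E_{0}y_{i}[k-1]+E_{1}\sum_{l}[W_{k}]_{il}\,y_{l}[k-1]\,.
\end{eqnarray}
Divide the units into a {\em stem} of $N$ units and two {\em pools}. Each
pool consists of two halves, labeled $+$ and $-$, of $2^{h}(2p+1)$ units
each. Given $D>0$, we call a pool {\em $D$-ready} at a given time if there
exist $a_{+},\,a_{-}\in\X$ with $|a_{+}-a_{-}|=D$ such that
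\begin{enumerate}
\item[(R1)] $|y_{i}-a_{\pm}|\leq D/(8n^{2})$ for every $i$ in the half
$\pm$ of that pool, and
\item[(R2)] $|y_{i}-\frac{1}{2}(a_{+}+a_{-})|\leq D$ for every unit $i$ of
the network.
\end{enumerate}
We claim: {\em if one pool is $D$-ready then the next $h$ trees can be
chosen so that, after those $h$ impulses, the other pool is $D'$-ready
with $D'\geq D/(2n)$.}

The claim implies the theorem. Start the halves of one pool at $\pm\xi$
for some $\xi\neq 0$, and all other units at zero. Then apply the claim to
the two pools alternately. After $kh$ impulses some two units satisfy
$|y_{i}-y_{j}|\geq(2n)^{-k}|\xi|$ by (R1). By \eqref{eqn:h}, the class of
$x_{i}[kh]-x_{j}[kh]$ then has norm at least
$\varrho^{kh}(2n)^{-k}|\xi|\geq 2^{k}|\xi|$.
\vspace{0.06in}

{\em Step 2: The trees.} To prove the claim, reset the clock to zero. Call
the units of the ready pool and of the stem {\em active}, and the others
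{\em passive}. Subtracting from every $y_{i}[k]$ the synchronous solution
$\frac{1}{2}(E_{0}+E_{1})^{k}(a_{+}+a_{-})$ does not affect readiness. So
we may assume $a_{\pm}=\pm\xi$ with $|\xi|=D/2$. By (R2), the
expansion~\eqref{eqn:words}, and Lemma~\ref{lem:norm}(a), whatever the
trees are,
\begin{eqnarray}\label{eqn:apriori}
|y_{i}[k]|\leq nD\quad\mbox{for all $i$ and $k$}\,.
\end{eqnarray}
Take signs $s_{w}$, $w\in\{0,\,1\}^{h}$, for this $\xi$ from
Lemma~\ref{lem:norm}(b). Partition the ready pool into groups
$G(\sigma,\,w)$ of $2p+1$ units, indexed by $\sigma=\pm1$ and
$w\in\{0,\,1\}^{h}$, where $G(\sigma,\,w)$ is drawn from the half with sign
$\sigma s_{w}$. This uses exactly $2^{h}$ groups from each half.

At impulse $k\in\{1,\,\ldots,\,h\}$, for each $\sigma$ and each word $v$ of
length $h-k$, we call $G(\sigma,\,0^{k-1}1v)$ a {\em sender} and
$G(\sigma,\,0^{k}v)$ its {\em receiver}. The $k$th tree is built as
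follows. Form a path that, starting from the root at depth zero, runs
through all the senders, one group after another, and then through the
stem. If a sender occupies the depths $d-p,\,\ldots,\,d+p$ then attach the
units of its receiver, as leaves, to the unit of the path at depth
$d+N-1$. That unit exists because the stem has $N$ units. Attach the
remaining active units to the root as leaves. The passive units will be
attached in Step~4, also as leaves, so they have no influence on the
active ones.
\vspace{0.06in}

{\em Step 3: Amplification.} Let $i$ belong to a receiver at impulse $k$.
It has depth $d+N$, and $N>p$. Hence $\pi^{Z}(i)$ lies in the matching
sender whenever $|Z-N|\leq p$. From \eqref{eqn:y}, \eqref{eqn:apriori},
and $|E_{1}|\leq 1$ it follows that
\begin{eqnarray}\label{eqn:copy}
\left|y_{i}[k]-E_{0}y_{i}[k-1]-E_{1}{\bar y}\right|\leq 2\varepsilon nD
\end{eqnarray}
where ${\bar y}$ is a convex combination of the states, at time $k-1$, of
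the units of the sender. Let $\Ball(a,\,r)\subset\X$ denote the closed ball
with center $a$ and radius $r$. For $v\in\{0,\,1\}^{h-k}$ define the convex
set
\begin{eqnarray*}
Y_{k}(\sigma,\,v)=\sum_{u\in\{0,1\}^{k}}E_{u}\,\Ball\Big(\sigma s_{uv}\xi,\,\frac{D}{8n^{2}}\Big)
+\Ball\left(0,\,(2^{k}-1)2\varepsilon nD\right)\,.
\end{eqnarray*}
We show by induction that at time $k$ the states of $G(\sigma,\,0^{k}v)$
lie in $Y_{k}(\sigma,\,v)$. For $k=0$ this is (R1). If it holds at time
$k-1$ then in \eqref{eqn:copy} we have
$y_{i}[k-1]\in Y_{k-1}(\sigma,\,0v)$ and, by convexity,
${\bar y}\in Y_{k-1}(\sigma,\,1v)$. Since $|E_{0}|,\,|E_{1}|\leq 1$,
\begin{eqnarray*}
E_{0}Y_{k-1}(\sigma,\,0v)+E_{1}Y_{k-1}(\sigma,\,1v)+\Ball(0,\,2\varepsilon nD)\subset Y_{k}(\sigma,\,v)
\end{eqnarray*}
which completes the induction. Taking $k=h$ and using
Lemma~\ref{lem:norm}(a), we find for $i\in G(\sigma,\,0^{h})$
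\begin{eqnarray*}
\Big|y_{i}[h]-\sigma\sum_{w}s_{w}E_{w}\xi\Big|\leq\frac{D}{8n}+2^{h+1}\varepsilon nD=\frac{D}{4n}\,.
\end{eqnarray*}
The two points $\pm\sum_{w}s_{w}E_{w}\xi$ are at least $D/n$ apart. Let now
$i_{+}$ and $i_{-}$ be two active units whose states at time $h$ are
farthest apart, and put $a_{\pm}'=y_{i_{\pm}}[h]$. We have shown that
$D':=|a_{+}'-a_{-}'|\geq D/(2n)$.
\vspace{0.06in}

{\em Step 4: The passive pool.} The units $i_{\pm}$ are determined by the
active part of the network alone. We may therefore complete each of the
$h$ trees by giving every unit $l$ in the half $\pm$ of the passive pool
the parent $\pi(l)=\pi(i_{\pm})$. By \eqref{eqn:poisson}, the rows $l$ and
$i_{\pm}$ of $W_{k}$ then differ by $e^{-N}(e_{l}-e_{i_{\pm}})^{\top}$. So
at each impulse $y_{l}-y_{i_{\pm}}$ is multiplied by $E_{0}+e^{-N}E_{1}$.
Its initial norm is at most $2D$ by (R2). Lemma~\ref{lem:norm}(a) and
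\eqref{eqn:h} give
\begin{eqnarray*}
|y_{l}[h]-a_{\pm}'|\leq 2D\left(|E_{0}^{h}|+ne^{-N}\right)\leq\frac{D}{16n^{3}}\leq\frac{D'}{8n^{2}}\,.
\end{eqnarray*}
This is (R1) for the passive pool, and it implies (R2) for the passive
units. Every active unit is within $D'$ of both $a_{+}'$ and $a_{-}'$,
hence of their midpoint. The claim is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $\mu>0$ and take $\Gamma_{k}=g_{k}(I-\one\one^{\top}/q)$ with
$g_{k}\geq 1$. The error $\xi=x_{1}-x_{2}$ obeys
$\xi[k]=(F_{0}+e^{-\mu g_{k}}F_{1})\xi[k-1]$. Let the (possibly complex)
row vector $v$ be a left eigenvector of $F_{0}$ for an eigenvalue of
modulus at least one, and pick a real $\xi[0]$ with $|v\xi[0]|=1$. Choose
each $g_{k}$ so large that
$e^{-\mu g_{k}}|vF_{1}\xi[k-1]|\leq 2^{-k-1}$. Then
$|v\xi[k]|\geq\frac{1}{2}$ for all $k$, and the network is not synchronous.

For the other two parts, suppose $\tau(W_{k})\leq\beta$ for all $k$. Then
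\begin{eqnarray}\label{eqn:rows}
\left\|(e_{i}-e_{j})^{\top}W_{k}^{w_{k}}\cdots W_{1}^{w_{1}}\right\|_{1}\leq 2\beta^{\nu(w)}
\end{eqnarray}
and \eqref{eqn:words} gives
$\|x_{i}[k]-x_{j}[k]\|\leq 2S_{k}(\beta)\max_{l}\|x_{l}[0]\|$. So the
network is synchronous if $S_{k}(\beta)\to 0$.

(ii) Given $\mu>0$, Lemma~\ref{lem:scramble} supplies such a
$\beta\in(0,\,1)$. Since $F_{0}$ is Schur, there are an induced norm
$\|\cdot\|_{*}$ and $\beta_{0}\in(0,\,\beta)$ with
$\|F_{0}\|_{*}+\beta_{0}\|F_{1}\|_{*}<1$. Thus $S_{k}(\beta_{0})$ decays
exponentially. Write $\beta=\beta_{0}^{\alpha}$ with $\alpha\in(0,\,1)$. By
H\"older's inequality,
\begin{eqnarray*}
S_{k}(\beta)\leq S_{k}(\beta_{0})^{\alpha}S_{k}(1)^{1-\alpha}
\end{eqnarray*}
and the right-hand side tends to zero because $\varrho\leq 1$.

(iii) The lower bound is Theorem~\ref{thm:trees}. If $\mu$ is at least the
stated upper bound then Lemma~\ref{lem:mix} allows $\beta=1/(2\kappa)$. A
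product $F_{w}$ with $\nu(w)=l$ consists of $l$ factors $F_{1}$ separating
$l+1$ powers of $F_{0}$. Therefore
\begin{eqnarray}\label{eqn:sum}
\sum_{k=0}^{\infty}S_{k}(\beta)\leq\sum_{l=0}^{\infty}\beta^{l}\|F_{1}\|^{l}\Big(\sum_{j=0}^{\infty}\|F_{0}^{j}\|\Big)^{l+1}
\end{eqnarray}
which is finite since $\beta\kappa<1$.
\end{proof}

\begin{remark}
The growth with $q$ requires both switching and directed edges. Let
$F_{0}$ be Schur. If $\Gamma_{k}$ is constant, or if every $\Gamma_{k}$ is
symmetric, then \eqref{eqn:rows} holds for any $\beta>e^{-\mu}$ with some
other constant in place of $2$. By \eqref{eqn:sum}, $\mu>\ln\kappa$ then
suffices. This includes the fixed-graph extension anticipated at the end
of \cite{tuna23}.
\end{remark}

Because $c$ does not depend on the gain, redesigning the gain for each
network size does not help unstable agents.

\begin{corollary}\label{cor:unstable}
Suppose $A$ has an eigenvalue with real part $\alpha>0$. There exists $c$,
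depending only on $n$ and $\alpha T$, such that $\mu_{q}\geq q-c\sqrt{q}$
for all $q$, all $m$, and all $B,\,K$ for which $BK$ is a projection. If
$m=1$ and $(F,\,B)$ is controllable then the deadbeat gain achieves
$\mu_{q}=q+O(\sqrt{q\ln q})$.
\end{corollary}

\begin{proof}
We have $\varrho\geq e^{\alpha T}$ for every gain. Apply
Theorem~\ref{thm:main} with $\theta=e^{\alpha T}$.
\end{proof}

For a single input the boundary between the cases (ii) and (iii) is
explicit.

\begin{corollary}\label{cor:single}
Let $m=1$, $KB=1$, and let $F_{0}$ be Schur. Put $f_{j}=KFF_{0}^{j-1}B$. If
\begin{eqnarray}\label{eqn:l1}
\sum_{j=1}^{\infty}|f_{j}|\leq 1
\end{eqnarray}
then $\mu_{q}=0$ for all $q$. Otherwise $\mu_{q}=q+O(\sqrt{q\ln q})$.
Furthermore, write $\det(zI-F)=z^{n}+a_{1}z^{n-1}+\cdots+a_{n}$.
\begin{enumerate}
\item[(a)] For the deadbeat gain, \eqref{eqn:l1} reads
$|a_{1}|+\cdots+|a_{n}|\leq 1$.
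\item[(b)] If no eigenvalue of $A$ has negative real part then
\eqref{eqn:l1} holds if and only if $\det(zI-F)=z^{n}\pm 1$ and $F_{0}$ is
nilpotent.
\end{enumerate}
\end{corollary}

\begin{proof}
If $w$ contains a one then
$F_{w}=f_{j_{1}}\cdots f_{j_{l}}(F_{0}^{a}B)(KFF_{0}^{b})$, where $b$ and $a$
count the initial and final zeros of $w$, and $j_{1},\,\ldots,\,j_{l}$ are
the distances between its consecutive ones. Hence for $0<\zeta<1$ the
series $\sum_{k}(S_{k}(1)-\|F_{0}^{k}\|)\zeta^{k}$ equals
\begin{eqnarray*}
\zeta\Big(\sum_{a\geq 0}\|F_{0}^{a}B\|\zeta^{a}\Big)\Big(\sum_{b\geq 0}\|KFF_{0}^{b}\|\zeta^{b}\Big)
\sum_{l\geq 0}\Big(\sum_{j\geq 1}|f_{j}|\zeta^{j}\Big)^{l}\,.
\end{eqnarray*}
This is finite for all such $\zeta$ exactly when \eqref{eqn:l1} holds. So
\eqref{eqn:l1} is equivalent to $\varrho\leq 1$, and
Theorem~\ref{thm:main} applies.

Let $f(\zeta)=\sum_{j}f_{j}\zeta^{j}$. Since $F=F_{0}+B(KF)$ is a rank-one
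update of $F_{0}$,
\begin{eqnarray}\label{eqn:det}
\det(I-\zeta F)=(1-f(\zeta))\det(I-\zeta F_{0})
\end{eqnarray}
on a neighborhood of the closed unit disc. If $F_{0}$ is nilpotent then
$f(\zeta)=-\sum_{j=1}^{n}a_{j}\zeta^{j}$. This proves (a) and the ``if''
part of (b).

For the converse assume \eqref{eqn:l1}. The spectral radius of $F$ is then
at most one, so all $n$ zeros of $\det(I-\zeta F)$ lie on the unit circle.
By \eqref{eqn:det} they are, with multiplicity, the zeros of $1-f$ on that
circle. Let $\zeta_{1}$ be one of them. Then $f(\zeta_{1})=1$ and
\eqref{eqn:l1} force $f_{j}\zeta_{1}^{j}=|f_{j}|$ for all $j$. Let $d$ be
the greatest common divisor of $\{j:f_{j}\neq 0\}$. The zeros of $1-f$ on
the circle are precisely the solutions of $\zeta^{d}=\zeta_{1}^{d}$. They
are simple, because there $\zeta f'(\zeta)=\sum_{j}j|f_{j}|>0$. Hence $d=n$
and $\det(I-\zeta F)=1-(\zeta/\zeta_{1})^{n}$, where $\zeta_{1}^{n}=\pm1$
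since $F$ is real. Now \eqref{eqn:det} shows that $\det(I-\zeta F_{0})$ is
a power series in $\zeta^{n}$. It is also a polynomial of degree less than
$n$, as $KF_{0}=0$. So it is constant, and $F_{0}$ is nilpotent.
\end{proof}

Let us return to the oscillators~\eqref{eqn:LC}. There $F_{0}$ has the
eigenvalues $0$ and $\cos T$, and $\det(zI-F)=z^{2}-2z\cos T+1$. By
Corollary~\ref{cor:single}(b), $\mu_{q}=0$ for $T=\frac{\pi}{2}$, whereas
$\mu_{q}/q\to 1$ for every other $T\in(0,\,\pi)$. The latter remains true
if the gain is replaced by the deadbeat gain for that period.

\section{Conclusion}

Under deadbeat coupling, the finite-strength guarantee of \cite{tuna23}
does extend to switching directed graphs with $\re(\lambda_{2})\geq 1$. Its
independence of the network size, however, survives only when
$|a_{1}|+\cdots+|a_{n}|\leq 1$, and then any positive strength works. In
all other cases the least strength is asymptotic to the number of units.
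For exponentially unstable agents no other constant normalized gain
improves on this to leading order. We have not determined the second-order
term: in case (iii) our bounds place $\mu_{q}-q$ between $-c\sqrt{q}$ and
$O(\sqrt{q\ln q})$. Also, the trees of Theorem~\ref{thm:trees} change at
every impulse, and the threshold under a dwell time of several periods
remains to be found.

\begin{thebibliography}{99}

\bibitem{chen26}
Y.~Chen, T.~Liu, and J.~Huang.
Leader-following consensus over jointly connected switching networks is
achievable for exponentially unstable linear systems.
arXiv:2602.07975, 2026.

\bibitem{dahleh88}
M.A. Dahleh and Y.~Ohta.
A necessary and sufficient condition for robust BIBO stability.
{\em Systems \& Control Letters}, 11:271--275, 1988.

\bibitem{dieci26}
L.~Dieci, C.~Elia, and A.~Pugliese.
On the optimal Laplacian Jordan structure for synchronizability.
arXiv:2608.07286, 2026.

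\bibitem{dunford63}
N.~Dunford and J.T. Schwartz.
{\em Linear Operators, Part II: Spectral Theory}. Interscience, 1963.

\bibitem{he19}
Q.-M. He, G.~Horv\'ath, I.~Horv\'ath, and M.~Telek.
Moment bounds of PH distributions with infinite or finite support based on
the steepest increase property.
{\em Advances in Applied Probability}, 51, 2019.

\bibitem{helffer10}
B.~Helffer and J.~Sj\"ostrand.
From resolvent bounds to semigroup bounds. arXiv:1001.4171, 2010.

\bibitem{jerison13}
D.~Jerison.
General mixing time bounds for finite Markov chains via the absolute
spectral gap. arXiv:1310.8021, 2013.

\bibitem{jia95}
R.-Q. Jia.
Subdivision schemes in $L_{p}$ spaces.
{\em Advances in Computational Mathematics}, 3:309--341, 1995.

\bibitem{mehta20}
J.C. Mehta and L.J. Schulman.
Edge expansion and spectral gap of nonnegative matrices.
arXiv:1909.12497, 2019.

\bibitem{moreau05}
L.~Moreau.
Stability of multiagent systems with time-dependent communication links.
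{\em IEEE Transactions on Automatic Control}, 50:169--182, 2005.

\bibitem{nishikawa06}
T.~Nishikawa and A.E. Motter.
Synchronization is optimal in nondiagonalizable networks.
{\em Physical Review E}, 73:065106, 2006.

\bibitem{ong22}
C.J. Ong and I.~Canyakmaz.
Consensus of homogeneous agents with general linear dynamics under
switching communication networks. arXiv:2201.07532, 2022.

\bibitem{protasov08}
V.Yu. Protasov.
Extremal $L_{p}$-norms of linear operators and self-similar functions.
{\em Linear Algebra and its Applications}, 428:2339--2356, 2008.

\bibitem{scardovi09}
L.~Scardovi and R.~Sepulchre.
Synchronization in networks of identical linear systems.
{\em Automatica}, 45:2557--2562, 2009.

\bibitem{seneta06}
E.~Seneta.
{\em Non-negative Matrices and Markov Chains}. Springer, 2006.

\bibitem{tuna23}
S.E. Tuna.
Synchronization via impulsive deadbeat coupling. arXiv:2308.10237, 2023.

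\bibitem{wen14}
G.~Wen and V.~Ugrinovskii.
Distributed consensus of linear multi-agent systems with switching
directed topologies. arXiv:1409.5519, 2014.

\end{thebibliography}
\end{document}
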